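# Virtual Control in Continuous-Time Successive Convexification Can Be Logarithmically Inexact

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines what remains of the exactness of the virtual control penalty in Successive Convexification (`SCvx`) when no constraint qualification is assumed. For a feasible, compact, finite dimensional problem with polynomial data, the error in the optimal value always decays at least like a power of the penalty weight $\lambda$. We show that this fails in continuous time for a convex problem with six states: minimum-fuel flight of a thrust-limited point mass inside a regular pyramid with $k\ge4$ walls. For every thrust-to-weight ratio above one, there are a wall slope and an initial state for which the problem is feasible and the error is $\Theta((\ln\lambda)^{-\beta_k})$. The exponent is explicit, with $\beta_4\approx0.879$ and $\beta_k\to0$. The same rate holds for every positive power of every $L^p$ norm of the virtual control. Three space dimensions are needed: for a feasible problem in a convex polygon, with free final state and thrust exceeding weight, a power law always holds. Its exponent can be exponentially small in the number of walls.

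## I. INTRODUCTION

This paper gives a sharp lower bound on the error caused by *virtual control*. The `SCvx` algorithm of Mao, Szmuk and Açıkmeşe [1] adds an unconstrained input to the dynamics and charges $\lambda$ times its essential supremum. Their analysis is carried out in continuous time. It derives exactness of this penalty from the existence of multipliers, and multipliers from a constraint qualification. Such a qualification is hard to check in advance, and it can fail when a vehicle needs all of its thrust. One would like to know whether a large $\lambda$ still gives an accurate answer in that case.

Later work on `SCvx` treats the discretized problem under regularity assumptions [2], [3], or adapts the penalty through an augmented Lagrangian [4]. In continuous time, sufficient conditions for exact penalization of constraints are given in [5]. The least exact weight for a double integrator problem is computed in [6], and critically feasible problems with control bounds are studied in [7].

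In finite dimensions, much survives without any qualification. For compact problems with polynomial data, the Łojasiewicz inequality makes some fractional power of the penalty exact [8], [9]. The ordinary penalty therefore has error $O(\lambda^{-\alpha})$ for some $\alpha>0$. For convex quadratic and semidefinite constraints, Wang and Pang [10] and Sturm [11] showed that each of finitely many levels of degeneracy can cost one square root in the error bound. Logarithmic error bounds are known for the exponential cone [12], which is not semialgebraic.

We show that a point mass between flat walls can pass through infinitely many such levels in finite time. The model is the numerical example of [1], with drag removed, in three dimensions, and with a polyhedral glide-slope constraint and optional gravity. The vehicle spirals into the apex and brakes just in time for each wall. The loss of one square root per level is the mechanism of [10], [11]. The use of a self-similar trajectory comes from the study of chattering [13]–[15]. For comparison, optimal constant-mass landings over a flat floor generically have at most three contacts [16].

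The contributions are: 1) a convex landing problem whose penalty error is exactly of order $(\ln\lambda)^{-\beta_k}$ (Theorem 1); 2) a proof that, for the thrust-limited double integrator in a polyhedron with free final state, a power law can fail only if wall contacts accumulate at a point lying on three or more walls (Theorem 2). The landing problem violates the qualification in [1]. It thus limits extensions of the exactness theorem of [1] without contradicting it.

## II. VIRTUAL CONTROL FOR THE DOUBLE INTEGRATOR

### A. Problem Formulation

Let $P\subset\mathbb R^d$ be a convex polyhedron with nonempty interior. We call its facets *walls* and label them by their inner unit normals. The *clearance* of a point from a wall is its signed distance to the hyperplane of that wall. We write $|\cdot|$ for the Euclidean norm. Gravity is a constant vector $g$ with $|g|<1$, and a *control* is a measurable function $u$ with $|u(t)|\le1$. Positive constants $c$ and $C$ depend only on the problem and may change from line to line.

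**Problem 1 (Minimum Fuel).** Given $r(0)$ and $v(0)$, find a control that minimizes $F(u)=\int_0^T|u|\,dt$ subject to
$$\dot r=v,\qquad \dot v=u+g,\qquad r(t)\in P\quad(0\le t\le T).$$

**Problem 2 (Penalized Problem).** From the same initial state, find a control $u$ and a virtual control $\nu=(\nu_1,\nu_2)$ that minimize
$$F(u)+\lambda\gamma(\nu),\qquad \gamma(\nu)=\operatorname*{ess\,sup}_{t}\|\nu(t)\|_1,$$
subject to $\dot r=v+\nu_1$, $\dot v=u+g+\nu_2$ and $r(t)\in P$.

Assume that Problem 1 is feasible. Let $V$ and $V_\lambda$ be the two optimal values, and define the *gap*
$$G(\lambda)=V-V_\lambda\ge0 .$$

These problems belong to the class of [1]. A slack $\Gamma$ with $|u|\le\Gamma\le1$ makes the cost linear. A large box makes the state set compact and changes neither value for $\lambda\ge1$. Problem 2 is convex, so the stationary points that `SCvx` seeks are its global minimizers. Each of them understates the required fuel by at least $G(\lambda)$, whatever trust region rule is used.

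For a control $u$, let $(r_u,v_u)$ be the trajectory without virtual control. Let $\eta(u)\ge0$ be the largest amount by which $r_u$ violates a wall on $[0,T]$. Integrating the dynamics of Problem 2 gives
$$\eta(u)\le(1+T)\int_0^T\|\nu\|_1\,dt. \tag{1}$$
In particular, every point of Problem 2 with cost at most $V$ has $\eta(u)\le C/\lambda$.

The following estimate says that braking almost just in time nearly determines the thrust.

**Lemma 1.** *Let $m(t)$ be unit vectors, let $\ell=b-a>0$, and let $u$ be a control with $\int_a^b(b-t)(1-m\cdot u)\,dt\le\varepsilon\ell^2$. Then, for every $\rho\in(0,1)$,*
$$\frac1\ell\int_a^b|u-m|\,dt\le2\rho+\sqrt{2\varepsilon\ln(1/\rho)} .$$
*In particular, the left side is at most $C\varepsilon^{1/3}$.*

*Proof.* The interval $[b-\rho\ell,b]$ contributes at most $2\rho$. On the rest, use $|u-m|^2\le2(1-m\cdot u)$ and the Cauchy–Schwarz inequality with weight $b-t$. For the last claim, take $\rho=\varepsilon$ if $0<\varepsilon<1$. The other cases are immediate. ∎

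### B. The Landing Problem

Fix $k\ge4$ and put $\theta=2\pi/k$. Define $\sigma\in(0,1)$, $\beta=\beta_k$ and $\kappa$ by
$$\sigma+\sigma^2+\sigma^3=1+2\cos\theta,\qquad \beta=\log_2\frac1\sigma,\qquad \kappa=\frac{1-\sigma^3}{1-\cos\theta}. \tag{2}$$
Since $2(1-\cos\theta)=(1-\sigma)(3+2\sigma+\sigma^2)$, we have
$$\kappa=\frac{2+2\sigma+2\sigma^2}{3+2\sigma+\sigma^2}\in(0,1).$$

Choose a slope $\varphi\in(0,\pi/2)$ with $\sin^2\varphi\le\kappa$, and set
$$g=(0,0,-g_0),\qquad g_0=\frac{\kappa-\sin^2\varphi}{\kappa\cos\varphi}. \tag{3}$$
Then $0\le g_0<\cos\varphi$, and $g_0$ takes every value in $[0,1)$ as $\varphi$ varies. The pyramid is
$$P=\{r\in\mathbb R^3:n_j\cdot r\ge0\text{ for all }j\in\mathbb Z\},\qquad n_j=(\sin\varphi\cos j\theta,\ \sin\varphi\sin j\theta,\ \cos\varphi).$$

For $j\in\mathbb Z$, let $t_j=1-\sigma^j$ and $I_j=[t_{j-1},t_j]$. The length of $I_j$ is $\ell_j=(1-\sigma)\sigma^{j-1}$. Put $\bar u=n_j$ on $I_j$ and, for $t\le1$,
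$$\bar r(t)=\int_t^1(s-t)\,(\bar u(s)+g)\,ds,\qquad \bar v=\dot{\bar r}.$$
Thus $\dot{\bar v}=\bar u+g$, and
$$|\bar r(t)|\le(1-t)^2,\qquad|\bar v(t)|\le2(1-t). \tag{4}$$

The *landing problem* is Problem 1 with this pyramid, $T=1$, and initial state $(\bar r(0),\bar v(0))$. The next lemma shows that it is feasible.

**Lemma 2.** *For every $j$,*
$$n_j\cdot\bar r(t_j)=n_j\cdot\bar v(t_j)=0. \tag{5}$$
*Moreover, every wall $n\ne n_j$ satisfies*
$$n\cdot\bar r(t)\ge c\,(t-t_{j-1})^2\qquad(t\in I_j), \tag{6}$$
*and $\bar r(t)\in P$ for all $t\le1$.*

*Proof.* Let $R$ be the rotation by $\theta$ about the vertical axis. By construction,
$$\bar r(1-\sigma(1-t))=\sigma^2R\,\bar r(t). \tag{7}$$

Let $y=n_0\cdot\bar r$. By (3), the value of $\ddot y$ on $I_i$ is
$$A_i=A_0(1-\kappa+\kappa\cos i\theta),\qquad A_0=1-g_0\cos\varphi=\frac{\sin^2\varphi}{\kappa}\in(0,1].$$
For $|z|<1$, summing the series and using (2) gives
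$$\begin{aligned}
\frac1{A_0}\sum_{i\ge1}A_iz^{i-1}&=\frac{1-\kappa}{1-z}+\frac{\kappa(\cos\theta-z)}{1-2z\cos\theta+z^2}\\
&=\frac{(z-\sigma)(z-\sigma^2)}{(1-z)(1-2z\cos\theta+z^2)}.
\end{aligned}$$
The zero at $\sigma$ says that $\int_0^1\ddot y\,dt=0$. The zero at $\sigma^2$ says that $\int_0^1(1-t)\ddot y\,dt=0$. Since $y(1)=\dot y(1)=0$, it follows that $y(0)=\dot y(0)=0$. Now (7) gives (5).

Because $n_k=n_0$, both $y$ and $\dot y$ also vanish at $t_k$. We have $A_1=A_0\sigma^3>0$ and $A_k=A_0>0$, and the indices $i\in\{1,\dots,k\}$ with $A_i\le0$ are consecutive. So $y$ is strictly convex on an initial part and on a final part of $[0,t_k]$, and concave in between. The double zeros make it positive on the two convex parts, apart from the endpoints $0$ and $t_k$. Concavity then makes it positive in between.

By (7), $n_i\cdot\bar r>0$ on $(t_i,t_{i+k})$ for every $i$, so $\bar r$ stays in $P$. On $I_1$ we have $n_0\cdot\bar r=A_1t^2/2$, and the clearances from $n_{-1},\dots,n_{2-k}$ have positive minima. This proves (6) for $j=1$, and (7) gives it for all $j$ with the same constant. ∎

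## III. GAP ANALYSIS

### A. Logarithmic Gap in the Landing Problem

We first show that a tiny amount of extra thrust saves a large amount of fuel. Shrinking $\bar r$ toward the apex by the factor $1-s$ frees thrust of order $s$. Since the thrust bound is a Euclidean ball, this pays for a sideways acceleration of order $\sqrt s$. By (5), a sideways maneuver is all that is needed to reach a smaller copy of $\bar r$ at the next contact.

**Lemma 3.** *For $0<\delta<1/e$, there is a trajectory in $P$ that starts at the prescribed state and ends at rest at the apex at time $1$. Its thrust $u$ satisfies $|u|\le1+\delta$ on $I_1$ and $|u|\le1$ afterwards, and*
$$\int_{t_1}^1(1-|u|)\,dt\ge c\,(\ln(1/\delta))^{-\beta}.$$

*Proof.* Let $\Pi_j$ be the orthogonal projection onto $n_j^\perp$, and let $\psi(x)=3x^2-2x^3$. On $I_j$, define
$$h_j(t)=\psi\!\left(\frac{t-t_{j-1}}{\ell_j}\right)\Pi_j\bar r(t).$$
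The pair $(h_j,\dot h_j)$ vanishes at $t_{j-1}$. By (5), it equals $(\bar r,\bar v)$ at $t_j$. By (4), $|h_j|\le C(t-t_{j-1})^2$ and $|\ddot h_j|\le C$, uniformly in $j$.

Let $\bar s\in(0,1/2]$ be a constant to be chosen. Put $s_0=0$ and $s_j=\bar s\,\delta^{2^{-j}}$ for $j\ge1$. Define
$$r=(1-s_{j-1})\bar r-(s_j-s_{j-1})h_j\qquad\text{on }I_j,\quad j\ge1.$$
At $t_j$, both adjacent formulas give the state $(1-s_j)(\bar r,\bar v)$. Hence $r$ is continuously differentiable and has the required initial and final states.

On $I_j$ we have $n_j\cdot r=(1-s_{j-1})\,n_j\cdot\bar r\ge0$. By (6), the other clearances are at least $(c/2-C\bar s)(t-t_{j-1})^2$. So $r$ stays in $P$ if $\bar s$ is small.

The thrust on $I_j$ is
$$u=n_j-s_{j-1}(n_j+g)-(s_j-s_{j-1})\ddot h_j .$$
Its component along $n_j$ is $1-A_0s_{j-1}$, and its orthogonal component is $O(s_j)$. Thus
$$|u|^2\le1-A_0s_{j-1}+Ms_j^2$$
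for a constant $M$ independent of $j$, $\bar s$ and $\delta$. Require also that $\bar s\le A_0/(2M)$. Since $s_1^2=\bar s^2\delta$, we get $|u|\le1+\delta$ on $I_1$. For $j\ge2$ we have $s_j^2=\bar s\,s_{j-1}$, so
$$|u|\le1-A_0s_{j-1}/4\qquad\text{on }I_j .$$

Finally, take $j=\lceil\log_2\ln(1/\delta)\rceil$. Then $s_j\ge\bar s/e$ and $\ell_{j+1}\ge(1-\sigma)\sigma(\ln(1/\delta))^{-\beta}$. The interval $I_{j+1}$ alone gives the claimed saving. ∎

The next lemma shows that no other use of a small violation does better, up to a constant factor.

**Lemma 4.** *For all sufficiently small $\delta>0$, every control with $\eta(u)\le\delta$ satisfies*
$$\int_0^1|u-\bar u|\,dt\le C(\ln(1/\delta))^{-\beta}.$$

*Proof.* Define the scaled errors
$$e_j=\frac{|r_u(t_j)-\bar r(t_j)|}{\sigma^{2j}}+\frac{|v_u(t_j)-\bar v(t_j)|}{\sigma^{j}},\qquad \mu_j=\frac1{\ell_j}\int_{I_j}|u-n_j|\,dt .$$
Then $e_0=0$. Integration over $I_j$ gives
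$$(r_u-\bar r)(t_j)=(r_u-\bar r)(t_{j-1})+\ell_j(v_u-\bar v)(t_{j-1})+\int_{I_j}(t_j-t)(u-n_j)\,dt .$$
By (5), the component of the left side along $n_j$ is at least $-\delta$. Using also the corresponding identity for the velocity, we find a constant $M$ such that
$$e_j\le M(e_{j-1}+\mu_j), \tag{8}$$
$$\int_{I_j}(t_j-t)(1-n_j\cdot u)\,dt\le M\ell_j^2\,(e_{j-1}+\delta\sigma^{-2j}). \tag{9}$$

We compare $e_j$ with the sequence $w_i=2^i\exp(-2^i)$, $i\ge0$. This sequence decreases, and it satisfies
$$2^iw_{i+1}=2w_i^2,\qquad w_{i+1}/w_i\to0 .$$
Fix $i_0$ such that $Mw_{i+1}\le w_i/2$ for $i\ge i_0$. Fix $B\ge1$ such that $M(2+\sqrt{8MB})\le B/2$. Let $N=\lfloor\log_2\ln(1/\delta)\rfloor-1$. For small $\delta$ we have $N>i_0$ and
$$w_N\ge\sqrt\delta\ge\delta\sigma^{-2N}.$$

We claim that $e_j\le Bw_{N-j}$ for $0\le j\le N-i_0$. This holds for $j=0$. Suppose it holds for $j-1$, and put $i=N-j$. By (9), Lemma 1 applies with $\varepsilon=2MBw_{i+1}$. Taking $\rho=\exp(-2^i)$ gives
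$$\mu_j\le(2+\sqrt{8MB})\,w_i . \tag{10}$$
Then (8) yields $e_j\le Bw_i/2+Bw_i/2$, which proves the claim.

Now sum (10) over $j\le N-i_0$, and use $|u-\bar u|\le2$ on the remaining intervals:
$$\int_0^1|u-\bar u|\,dt\le C\sigma^N\sum_{i\ge0}\sigma^{-i}w_i+2\sigma^{N-i_0}\le C\sigma^N .$$
Since $\sigma^N\le C(\ln(1/\delta))^{-\beta}$, the lemma follows. ∎

These two lemmas give the main result.

**Theorem 1 (Logarithmic Gap).** *Let $k\ge4$, and let the slope and gravity satisfy (3). The landing problem has exactly one feasible control, its value is $V=1$, and for all large $\lambda$,*
$$c\,(\ln\lambda)^{-\beta_k}\le G(\lambda)\le C\,(\ln\lambda)^{-\beta_k}.$$
*These conclusions remain true under any combination of the following changes:*

1. *The final condition $r(1)=v(1)=0$ is added to both problems.*
2. *Virtual control acts only as an acceleration, that is, $\nu_1=0$.*
3. *The penalty $\gamma(\nu)$ is replaced by $\|\nu\|_{L^p}^q$, with fixed $1\le p\le\infty$ and $q>0$.*

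*Proof.* The control $\bar u$ is feasible by Lemma 2. Letting $\delta\to0$ in Lemma 4 shows that it is the only feasible control. Hence $V=1$. We treat the penalty in item 3, which includes $\gamma$.

For the lower bound, apply Lemma 3 with $\delta=\lambda^{-2/q}$. Truncate the thrust to the unit ball, and supply the excess by $\nu_2$. The penalty is $O(1/\lambda)$, and the fuel is at most $1-c(\ln\lambda)^{-\beta}$. This point also meets the restrictions in items 1 and 2.

For the upper bound, consider any point with penalized cost at most $1$. By (1), it has $\eta(u)\le C\lambda^{-1/q}$. Lemma 4 then gives $F(u)\ge1-C(\ln\lambda)^{-\beta}$. ∎

**Remark.** The initial position lies on a wall, but this is not the cause of the gap. Start instead at the midpoint of $I_0$, where $\bar r$ is interior to $P$. Lemma 3 is unaffected. Lemma 1 puts $u$ within $C\delta^{1/3}$ of $n_0$ in $L^1$ on the added arc. After replacing $u$ by $n_0$ there, Lemma 4 applies with $C\delta^{1/3}$ in place of $\delta$. The rate is unchanged.

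Nearby problems with some slack are affected too. We keep the final state free in the next statement.

**Corollary 1.** *(a) Raise the thrust bound in the landing problem to $1+\varepsilon$, and take $\nu_1=0$. For every $\varepsilon>0$, the least weight $\lambda^*(\varepsilon)$ with zero gap is finite. With $L=\ln(1/\varepsilon)$, as $\varepsilon\to0$,*
$$\lambda^*(\varepsilon)=O\!\left(\frac1{\varepsilon L^{\beta}}\right),\qquad \limsup_{\varepsilon\to0}\ \varepsilon L^{1+\beta}\lambda^*(\varepsilon)>0 .$$

*(b) Discretize the landing problem with piecewise constant thrust on $N$ equal steps, and enforce the walls at the nodes with tolerance $2/N$. For large $N$, this cone program is strictly feasible, and its optimal value is $1-\Theta((\ln N)^{-\beta})$.*

*Proof.* (a) Let $W(\varepsilon)$ be the optimal fuel. This function is convex and nonincreasing. Truncating a thrust of size $1+\varepsilon$ creates a violation of at most $\varepsilon$. Lemmas 3 and 4 therefore give $1-W(\varepsilon)=\Theta(L^{-\beta})$.

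A virtual acceleration with $\gamma(\nu)=\delta$ can be absorbed by raising the thrust bound by $\delta$, at a fuel cost of at most $\delta$. Conversely, extra thrust $\delta$ can be supplied with $\gamma(\nu)\le\sqrt3\,\delta$. Writing $W'$ for the right derivative, we obtain
$$-W'(\varepsilon)/\sqrt3\le\lambda^*(\varepsilon)\le1-W'(\varepsilon).$$
Convexity gives $-W'(\varepsilon)\le(1-W(\varepsilon))/\varepsilon$, which proves the first estimate. If the limit superior were zero, integrating $-W'$ would give $1-W(\varepsilon)=o(L^{-\beta})$, a contradiction.

(b) Take the thrust of Lemma 3 with $\delta=1/N$. Truncating it moves the position by at most $1/(2N)$. Averaging it over each step moves the position by at most another $1/N$ and does not increase the fuel. This proves the upper bound on the value. Scaling this control down slightly gives strict feasibility. Conversely, speeds are bounded, so every discrete feasible control has $\eta(u)\le C/N$, and Lemma 4 applies. ∎

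### B. When a Power Law Holds

We return to Problem 1 with arbitrary $P$, $d$, $T$ and $|g|<1$, and with free final state. In the landing problem, wall contacts accumulate at a vertex. The next assumption rules this out.

**Assumption 1 (Interior Approach).** Problem 1 has a feasible control $\bar u$ whose trajectory $(\bar r,\bar v)$ has the following property. Whenever $\bar r(t)$ lies on three or more walls at a time $t>0$, $\bar r$ is interior to $P$ on some interval $(t-\varepsilon,t)$.

For $d\le2$, this only asks that Problem 1 be feasible. Assumption 1 is in force through Theorem 2. We compare controls by their velocities and fuel use:
$$D_t(u,u')=\max_{s\le t}\left(\Big|\int_0^s(u-u')\Big|+\Big|\int_0^s(|u|-|u'|)\Big|\right)\le2\int_0^t|u-u'| .$$
Both $F$ and $\eta$ are Lipschitz with respect to $D_T$.

**Definition 1.** A quantity depending on a control $u$ is *small* if it is at most $C\eta(u)^\alpha$, with $C,\alpha>0$ independent of $u$. A time $a$ is *pinned* if $D_a(u,\bar u)$ is small. For pinned $a$, the interval $[a,b]$ is *repairable* if for every $u$ there is a control $u'$ such that $D_T(u,u')$ is small, $u'=\bar u$ on $[0,a]$, and $r_{u'}\in P$ on $[0,b]$.

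A small change of $u$ leaves its violation small, so finitely many small changes can be composed. In particular, if $a$ is pinned, we may assume that $u=\bar u$ on $[0,a]$.

We also use the following *mixing* argument. Let $[a,b']$ be repairable, where $b'=a$ is allowed. Suppose a fixed control $\hat u$ equals $\bar u$ on $[0,a]$, and its trajectory is in $P$ on $[0,b']$ and interior to $P$ on $[b',b]$. Then $[a,b]$ is repairable. Indeed, we can replace the repaired control $u'$ by $(1-s)u'+s\hat u$, with $s=\min\{1,C\eta(u')\}$.

The pinned times form an interval containing $0$. Let $t^*$ be its supremum. Move the origin to $\bar r(t^*)$, and call the walls through this point *active*. Fix an interior point $o$ of $P$, so that $n\cdot o>0$ for every active wall $n$.

From now on, $b=\min\{t^*+\omega,T\}$, and $a$ denotes a pinned time with $a\ge t^*-\omega$. Speeds are uniformly bounded. We can therefore fix $\omega>0$ so that every trajectory $(r,v)$ that agrees with $(\bar r,\bar v)$ up to time $a$ has two properties. It has positive clearance from all inactive walls on $[a,b]$, and
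$$n\cdot\big(o-r(b)-(t-b)v(b)\big)>0\qquad(t\in[a,b],\ n\text{ active}). \tag{11}$$

**Lemma 5.** *Let $a<b'\le b$. Suppose that $n\cdot\bar v(a)\ge0$ for every wall that can be reached during $[a,b']$ from the state $(\bar r(a),\bar v(a))$. Then $[a,b']$ is repairable.*

*Proof.* Let $u=\bar u$ on $[0,a]$, and put $\varepsilon=C\sqrt{\eta(u)}$. Choose $c>0$ with $|g|+c|o|\le1$. Use the thrust $-g+co$ on the first half of $[a,a+\varepsilon]$ and $-g-co$ on the second half. Afterwards use the delayed control $u(t-\varepsilon)$. The resulting control $u'$ has $D_T(u,u')\le4\varepsilon$.

On $[a,a+\varepsilon]$, the clearances from the reachable walls do not decrease. After that,
$$r_{u'}(t)=r_u(t-\varepsilon)+\varepsilon\bar v(a)+\tfrac14c\,\varepsilon^2o .$$
For large $C$, the last term cancels the violation. ∎

The next lemma is the only place where the condition on three or more walls is used.

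**Lemma 6.** *If $T$ is not pinned, then $[a,b]$ is repairable for some pinned $a\ge t^*-\omega$.*

*Proof.* Every pinned time is less than $b$. If $t^*$ is pinned, then feasibility of $\bar r$ gives $n\cdot\bar v(t^*)\ge0$ for all active walls, and Lemma 5 applies with $a=t^*$. Assume therefore that $t^*$ is not pinned, so that $t^*>0$.

*Case 1: $\bar r$ is interior to $P$ on some interval $[a,t^*)$.* Consider the controls that equal $\bar u$ on $[0,a]$. If one of them has an interior trajectory on $[a,b]$, mixing proves the claim.

Otherwise, their active clearances form a convex set of continuous functions that misses the open cone of strictly positive functions. By separation, there are nonnegative measures $\pi_n$ on $[a,b]$, not all zero, such that
$$\sum_{n\text{ active}}\int n\cdot r_u\,d\pi_n\le0$$
for all these controls. For $u=\bar u$ equality must hold, so the measures are supported in $[t^*,b]$. The sum therefore equals
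$$\int_a^bp\cdot(u-\bar u)\,dt,\qquad p(t)=\sum_{n\text{ active}}n\int(s-t)_+\,d\pi_n(s).$$
It follows that $p\cdot\bar u=|p|$ almost everywhere and that $\int_a^bp\cdot(\bar u-u)\,dt\le C\eta(u)$. On $[a,t^*)$ we have $p\cdot o\ge c(t^*-t)$. Hence $|\bar u|=1$ there, and
$$\int_a^{t^*}(t^*-t)(1-\bar u\cdot u)\,dt\le C\eta(u).$$
By Lemma 1, $t^*$ is pinned, which is a contradiction.

*Case 2: contact times accumulate at $t^*$ from the left.* By Assumption 1, at most two walls are active. Choose a contact time $a\in(0,t^*)$ close to $t^*$, and call the touched wall $n_1$. Then $n_1\cdot\bar v(a)=0$. Lemma 5 applies unless there is a second active wall $n_2$ with $n_2\cdot\bar v(a)<0$. In that case $n_2\cdot\bar r(a)>0$, and the two normals are linearly independent.

Choose a unit vector $m$ as follows. If $n_1\cdot(n_2+g)\ge0$, let $m=n_2$. Otherwise, let $m$ be a positive combination of $n_1$ and $n_2$ with $n_1\cdot(m+g)=0$. It exists by continuity, since $n_1\cdot(n_1+g)>0$.

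Let $\hat r$ follow $\bar r$ up to time $a$ and then use the constant thrust $m$. On $[a,b]$, the function $n_1\cdot\hat r$ is nondecreasing, and it vanishes identically for the second choice of $m$. For both choices, $m\cdot\hat r$ is a fixed positive multiple of $n_2\cdot\hat r$. Also $m\cdot\hat r\ge m\cdot\bar r\ge0$.

Suppose that $m\cdot\hat r(a')=0$ for some $a'\in(a,b]$. Every $u$ that equals $\bar u$ on $[0,a]$ then satisfies
$$\int_a^{a'}(a'-t)(1-m\cdot u)\,dt=-m\cdot r_u(a')\le C\eta(u).$$
Thus $\bar u=m$ on $[a,a']$, and $a'$ is pinned by Lemma 1. In particular $a'<b$, so $a'$ is an interior minimum of $n_2\cdot\hat r$. We get $n_2\cdot\bar v(a')=0$ and $n_1\cdot\bar v(a')\ge0$, and Lemma 5 repairs $[a',b]$.

Otherwise $n_2\cdot\hat r>0$ on $[a,b]$. For fixed $s>0$ close to zero, the constant thrust $(1-s)m+sn_1$ then gives a trajectory interior to $P$ on $(a,b]$. Choose $b'>a$ so close to $a$ that only $n_1$ can be reached during $[a,b']$. Lemma 5 repairs $[a,b']$, and mixing extends the repair to $[a,b]$. ∎

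It remains to extend the repair to the whole horizon.

**Theorem 2 (Power Law).** *Consider Problem 1 with $|g|<1$ and free final state. Under Assumption 1, $G(\lambda)=O(\lambda^{-\alpha})$ for some $\alpha>0$ depending on the problem. In particular, this holds for every feasible instance with $d\le2$.*

*Proof.* We show that every control is at small $D_T$-distance from a feasible one. This gives $F(u)\ge V-C\eta(u)^\alpha$, and (1) then proves the theorem.

The claim is clear if $T$ is pinned. Otherwise, take $[a,b]$ from Lemma 6. We are done if $b=T$. By mixing, we are also done if some feasible control equals $\bar u$ on $[0,a]$ and has an interior trajectory on $[b,T]$. Suppose neither holds. We will show that $b$ is pinned, which contradicts $b>t^*$.

After a repair, we may assume that $u=\bar u$ on $[0,a]$ and $r_u\in P$ on $[0,b]$. Let $\tilde u=(u+\bar u)/2$, with trajectory $(\tilde r,\tilde v)$. Put
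$$\chi=|u-\bar u|^2/8,\qquad S=\int_a^b\chi\,dt .$$
The parallelogram law gives $|\tilde u|\le1-\chi$. If $S>0$, we use this spare thrust to reach a copy of $\tilde r$ contracted toward $o$.

The Gram matrix of the functions $1$ and $t$, with weight $\chi$ on $[a,b]$, has least eigenvalue at least $cS^3$. Indeed, an affine function with unit coefficient vector has absolute value at most $\varepsilon$ on a subset of $[a,b]$ of measure at most $C\varepsilon$. Now use $\chi\le1$ and take $\varepsilon=S/(2C)$.

Let $s=c'S^3\le1$, with $c'>0$ a sufficiently small constant. Inverting the Gram matrix gives an affine function $f:[a,b]\to\mathbb R^d$ with $|f|\le1$ such that the solution of $\ddot\xi=\chi f$, $\xi(a)=\dot\xi(a)=0$ satisfies
$$\xi(b)=s(o-\tilde r(b)),\qquad \dot\xi(b)=-s\tilde v(b).$$
Use the thrust $\bar u$ on $[0,a]$, $\tilde u+\chi f$ on $[a,b]$, and $(1-s)\tilde u-sg$ on $[b,T]$. This thrust has norm at most $1$. Its trajectory is $\tilde r+\xi$ on $[a,b]$ and $(1-s)\tilde r+so$ on $[b,T]$.

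We check that $y=n\cdot\xi\ge0$ for each active wall. The function $\ddot y$ changes sign at most once. By (11), the tangent line of $y$ at $b$ is positive on all of $[a,b]$. If $y$ were first concave and then convex, its value at the junction would be nonpositive and also above this tangent line, which is impossible. So $y$ is first convex and then concave. Since $y(a)=\dot y(a)=0$ and $y(b)>0$, it is nonnegative.

The new trajectory is thus in $P$ on $[0,b]$. On $[b,T]$, its clearances are at least $cs-\eta(u)$. By our supposition this number cannot be positive, so $S^3\le C\eta(u)$. Therefore $D_b(u,\bar u)\le C\sqrt S$ is small, and $b$ is pinned. ∎

The exponent in Theorem 2 cannot be made uniform, even in the plane.

**Proposition 1.** *For each $N\ge2$, there is a feasible planar instance of Problem 1, with $g=0$ and $N$ walls, such that $G(\lambda)\ge c\,\lambda^{-1/(2^{N-1}-1)}$ for large $\lambda$.*

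*Proof.* Let $\vartheta=\pi/(2N)$, $\tau_j=(\cos j\vartheta,\sin j\vartheta)$ and $n_j=(-\sin j\vartheta,\cos j\vartheta)$. Start with velocity $\tau_0$. For $j=1,\dots,N$, apply the thrust $n_j$ until the time $t_j$ at which the velocity is parallel to $\tau_j$. Call this interval $I_j$ and its length $\ell_j$, and let $T=t_N$. Take as wall $j$ the tangent line to this convex path at $t_j$. The path is feasible, and after $t_j$ its clearance from wall $j$ is at least $c(t-t_j)^2$.

Put $s_j=\bar s\,\delta^{2^{-j}}$ for $1\le j<N$, and $s_0=s_N=0$. Perturb the path by $-\sum_{j=1}^{N-1}q_j(t)\tau_j$. Here $q_j(0)=\dot q_j(0)=0$, and $\ddot q_j$ equals $s_j$ on $I_j$, $-s_j\ell_j/\ell_{j+1}$ on $I_{j+1}$, and zero elsewhere. Then $q_j\ge0$.

The term with index $j$ does not reduce the clearance from any wall $i\ge j$, since $-n_i\cdot\tau_j=\sin((i-j)\vartheta)\ge0$. It reduces the clearance from a wall $i<j$ by at most $C\bar s\,(t-t_i)_+^2$. So the perturbed path stays in $P$ if $\bar s$ is small.

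Since $n_j\cdot\tau_{j-1}=-\sin\vartheta$, the thrust on $I_j$ satisfies
$$|u|^2\le1-cs_{j-1}+C(s_{j-1}^2+s_j^2).$$
As in Lemma 3, for small $\bar s$ the thrust exceeds $1$ only on $I_1$, and by at most $\delta$. The fuel saved on $I_N$ is at least $c\,\delta^{2^{1-N}}$. Hence $G(\lambda)\ge c\,\delta^{2^{1-N}}-C\lambda\delta$ for $0<\delta<1$. Maximizing over $\delta$ proves the claim. ∎

## IV. NUMERICAL ILLUSTRATION

Table I evaluates (2) and (3) for walls inclined at $45^\circ$. For the square pyramid, $1/\sigma$ is the tribonacci constant.

**Table I. Parameters of the landing problem for $\varphi=45^\circ$**

| Walls $k$ | $\sigma$ | Thrust-to-weight ratio $1/g_0$ | Exponent $\beta_k$ |
|---|---|---|---|
| 4 | 0.5437 | 1.749 | 0.879 |
| 6 | 0.8105 | 1.520 | 0.303 |
| 8 | 0.8952 | 1.468 | 0.160 |
| 12 | 0.9539 | 1.437 | 0.068 |

Squaring the weight multiplies the rate $(\ln\lambda)^{-\beta_k}$ by only $\sigma$, which corresponds to enforcing one more wall contact. With eight walls, halving this rate requires replacing $\lambda$ by about $\lambda^{77}$. By (2),
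$$\beta_k\sim\frac{2\pi^2}{3k^2\ln2}\qquad(k\to\infty),$$
so no fixed negative power of $\ln\lambda$ bounds the gap for all pyramids. These figures describe the asymptotic rate. The constants in Theorem 1 have not been optimized.

## V. CONCLUSIONS

Without a constraint qualification, the exactness of virtual control cannot be replaced by a power law in continuous time. In a convex landing problem with six states, the gap is of order $(\ln\lambda)^{-\beta_k}$, and no power of an $L^p$ penalty improves it. For the thrust-limited double integrator in a polyhedron with free final state, a failure of the power law requires contacts that accumulate at a point on at least three walls. It therefore cannot occur in the plane.

The landing problem is critically feasible and needs the relation (3) between slope and gravity. With a thrust margin $\varepsilon$ and virtual acceleration only, exactness returns, but the required weight is within a logarithmic factor of $1/\varepsilon$ along a sequence of margins. It remains open whether every feasible instance in $\mathbb R^3$ has a gap bounded by some negative power of $\ln\lambda$.
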